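# Minimum Cost Co-Design Beyond Irreducible Plants: Conditional Lower Bounds for Every Interconnection Order and for Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pequito, Kar and Pappas solved the minimum cost input-output and control configuration co-design problem for irreducible plants, and asked which other subclasses are tractable. We bound how far their result can be extended. Let $P$ be the partial order of the strongly connected components of a plant, and let $\lambda(P)$ be its number of ideals. Under a non-uniform exponential time hypothesis, co-design requires time $\lambda^{\Omega(1)}$ on *every* class of orders on which $\lambda$ is not polynomially bounded, even with unit costs. When only links have costs, given in unary, this is optimal up to the constant in the exponent. We also consider structurally cyclic plants with $N$ states, inputs and outputs, and with an order of fixed width $w\ge4$. For costs given in binary, the strong exponential time hypothesis excludes time $N^{w-1-\varepsilon}$, and $N^{w+O(\log w)}$ operations suffice.

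## I. INTRODUCTION

Many large plants, such as irrigation canals, supply chains and river basins, consist of subsystems that influence each other in one direction only. Decentralized control of such a plant requires a choice of actuators, sensors and communication links. Pequito, Kar and Pappas [1] showed that a cheapest choice without structurally fixed modes is NP-hard to find in general, and can be found in cubic time when the dynamics matrix is irreducible. One-way influence is exactly what irreducibility excludes. This raises two questions:

- **Q1** Which patterns of one-way influence leave the problem tractable?
- **Q2** How must the running time grow with the number of cascades that operate side by side?

### Related Work

Moothedath, Chaporkar and Belur gave a logarithmic approximation for input-output selection with complete feedback [3]. For feedback selection they proved logarithmic inapproximability [4]. When the components form a single cascade, they also gave an exact algorithm for structurally cyclic plants and a 2-approximation otherwise [4]. This is the closest earlier work. Joshi, Moothedath and Chaporkar [5] extended the hardness to dedicated inputs and outputs, and solved a hierarchical special case.

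The reductions in [4], [5] place the elements of a set cover instance in mutually unreachable components. They therefore give no superpolynomial bound when only logarithmically many components are mutually unreachable. Our reductions store information in positions along the cascades.

The goal of a lower bound for every class of structures follows Marx [6]. We borrow the grouping of Boolean variables from [10], the forest structure of uncapacitated fixed-charge flows from [11], and a tree-doubling estimate from the analysis of online Steiner trees [12].

Our contributions are (i) a conditional lower bound that applies to every interconnection order, and (ii) conditional lower and unconditional upper bounds that identify the exponent, for structurally cyclic plants with binary costs, as $(1+o(1))w$.

Section II states the problem and Section III fixes terminology. Section IV presents the results, Section V illustrates them, and Section VI concludes. The proofs are in the Appendix.

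## II. PROBLEM STATEMENT

Consider $\dot x=Ax+Bu$, $y=Cx$, with $n$ states, $p$ inputs, $m$ outputs and zero pattern $(\bar A,\bar B,\bar C)$. Put $N=n+p+m$. Inputs and outputs are called *devices*. A *link* feeds an output to an input. Devices and links have nonnegative costs, and unavailable links cost $\infty$.

$\mathcal P_1$: Select devices, and links between selected devices, of minimum total cost such that the closed loop has no structurally fixed modes.

$\mathcal P_1^{CC}$: Solve $\mathcal P_1$ when all devices are free. ⋄

## III. PRELIMINARIES AND TERMINOLOGY

### Computational Complexity

Logarithms are binary. We use two hypotheses [7], [8].

*Non-uniform ETH*, in its almost-everywhere form: there is $\delta>0$ such that, for all large $\nu$, circuits deciding 3-SAT on $\nu$ variables have size at least $2^{\delta\nu}$.

*SETH*: for every $\varepsilon>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\varepsilon)\nu})$.

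A CNF formula is *sparse* if its clauses are nonempty and each literal occurs at most twice. It then has $M\le4\nu$ clauses. By the sparsification lemma [7] and the usual splitting of variable occurrences [9], non-uniform ETH also holds for sparse formulas, with a smaller $\delta$.

### Graph Theory and Structural Systems

The closed-loop digraph has the states and selected devices as vertices. Its edges are those of $\bar A,\bar B,\bar C$ and the selected links. As in [1], we use the criterion of [2]. A design has no structurally fixed modes if and only if

a) every state lies on a closed walk that contains a link, and

b) some family of vertex-disjoint cycles covers all states.

A plant is *structurally cyclic* if b) holds without links.

The *interconnection order* $P$ is the set of strongly connected components of the state digraph, with $q<q'$ if $q\neq q'$ and $q$ reaches $q'$. Let $k=|P|$. The *width* $w$ is the largest size of an antichain. By Dilworth's theorem, $P$ splits into $w$ chains, which can be found in polynomial time.

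An *ideal* is a downward closed subset of $P$, and $\lambda(P)$ is the number of ideals. Equivalently, $\lambda$ counts the coordinate subspaces invariant under every matrix with pattern $\bar A$. We have $\lambda\ge2^w$, and the plant is irreducible exactly when $\lambda=2$.

## IV. MAIN RESULTS

We first show, unconditionally, that any order with many ideals can host a large satisfiability instance.

**Theorem 1.** Let $P$ be a partial order with $k$ elements, and let $\nu\ge1$ satisfy $\lambda(P)\ge k^2\,2^{130\nu}$. There is a circuit of size $k^{O(1)}$ that maps each sparse formula $\varphi$ on $\nu$ variables to an instance of $\mathcal P_1^{CC}$ and a budget, such that:

1. the plant has $3k$ states, $O(k)$ devices and interconnection order $P$;
2. each device is attached to at most three states, and each link costs $1$ or $\infty$;
3. $\varphi$ is satisfiable if and only if some feasible design meets the budget.

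The same holds for $\mathcal P_1$ with all devices of cost one. ⋄

**Corollary 1.** Assume non-uniform ETH. There is $\gamma>0$ with the following property. If $\lambda$ is not bounded by a polynomial in $k$ on a class $\mathcal C$ of orders, then no algorithm, even randomized, solves $\mathcal P_1$ or $\mathcal P_1^{CC}$ on the unit-cost instances with order in $\mathcal C$ in time $\lambda^\gamma N^{O(1)}$. ⋄

No closure or computability property of $\mathcal C$ is needed. The next statement, obtained from standard algebraic tools, is included only to show that the bound is tight for $\mathcal P_1^{CC}$.

**Proposition 1.** If the finite link costs are integers at most $W$, then $\mathcal P_1^{CC}$ is solvable with bounded error in time $(\lambda N(W+1))^{O(1)}$. ⋄

Thus, under non-uniform ETH, $\mathcal P_1^{CC}$ with unary costs is solvable in randomized polynomial time on $\mathcal C$ **if and only if** $\lambda$ is polynomially bounded on $\mathcal C$.

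The plants in Theorem 1 are not structurally cyclic. For cyclic plants, one cascade can be handled in cubic time [4]. We show that each further cascade costs about one more factor of $N$.

**Theorem 2.** Assume SETH, and fix $w\ge4$ and $\varepsilon>0$. No algorithm solves $\mathcal P_1^{CC}$ in $O(N^{w-1-\varepsilon})$ bit operations on plants whose state digraph consists of $w$ disjoint directed paths with a self-loop at every state. This holds when each device is attached to at most two states and the finite costs are integers of $O(N)$ bits. ⋄

**Theorem 3.** For structurally cyclic plants of width $w\ge2$ and arbitrary nonnegative costs, $\mathcal P_1$ can be solved deterministically in $f(w)N^{w+O(\log w)}$ operations, for some function $f$. Adding or comparing two costs counts as one operation. ⋄

In particular, under SETH, a cubic bound on the bit complexity already fails for five uncoupled cascades.

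## V. AN ILLUSTRATIVE EXAMPLE

Take $k=2^w$, and consider two orders with $k$ elements and width $w$.

The first is a series of layers. Each layer is an antichain of at most $w$ elements and lies entirely below the next. An ideal is specified by a layer and a subset of it, so $\lambda\le k^2$. By Proposition 1, a sparsest feasible set of links can be found in randomized polynomial time.

The second has $w$ parallel cascades of $w$ elements each, all feeding one cascade that contains the remaining elements. Here $\lambda\ge w^w=k^{\log\log k}$. Under non-uniform ETH, the same problem requires time $k^{\Omega(\log\log k)}$.

Size and width therefore do not determine tractability.

## VI. CONCLUSIONS AND FURTHER RESEARCH

Under non-uniform ETH, a condition on the interconnection order can replace irreducibility in [1] only if it leaves polynomially many invariant coordinate subspaces. Under SETH, the best exponent for structurally cyclic plants with binary costs lies between $w-1$ and $w+O(\log w)$.

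Both lower bounds use devices attached to more than one state, and Theorem 2 uses exponentially large costs. We do not know whether these features are necessary.

## APPENDIX

The proof of Theorem 1 uses two lemmas. Lemma 1 turns a suitable arrangement of a formula in $P$ into a plant. Lemma 2, an auxiliary fact about partial orders, provides room for the arrangement.

### From layouts to plants

**The frame.** Designate $M$ *clause elements* $z_1,\dots,z_M$ of $P$. For each $q\in P$, create three states with edges $x_q\leftrightarrow h_q\leftrightarrow h'_q$. Add $h_q\to h_{q'}$ whenever $q<q'$, and add a self-loop at each *clause state* $x_{z_c}$. The interconnection order is $P$.

Each non-clause element $q$ has an input and an output attached only to $x_q$. We write $q\to q'$ for the link from this output of $q$ to this input of $q'$. A *probe* at $q$ is a further input and output, both attached to $x_q$ and to some clause states, with a link between them. No other link uses the devices of a probe.

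Every cycle family in b) contains the cycles $h_q\leftrightarrow h'_q$, because $h'_q$ has no other neighbor. Each non-clause $x_q$ must then be followed by its own output, link and input. So a feasible design has at least $k-M$ of each. We take the budget $k-M$, or $3(k-M)$ if devices cost one.

Within the budget no link is left for a clause state, so the clause states use their self-loops. The selected links therefore form a permutation of the non-clause elements, in which a probe counts as a fixed point. Conversely, such a permutation gives b), and gives a) outside the clause components.

**Layouts.** A *layout* of $\varphi$ consists of disjoint lists of elements of $P$, in each of which no element is below an earlier one. One list is $(z_0,z_1,\dots,z_M)$, and the others are called *stations*. The first element of a station is its *anchor*. Its other elements, if any, are *cells*, and carry strictly increasing labels from $\{1,\dots,M\}$.

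The stations are the vertices of an acyclic digraph with designated entries and exits. A *route* is a path from an entry to an exit. We require:

- **L1.** $\varphi$ is satisfiable if and only if the cells on some route carry all $M$ labels.
- **L2.** No $z_c$, $0\le c\le M$, is comparable with an element of a station.
- **L3.** For each route, the stations off it can be marked *early* or *late* so that, whenever $q<q'$ lie in different stations, the station of $q$ is early or that of $q'$ is late.

**Lemma 1.** From a layout, one can compute in polynomial time an instance with the three properties of Theorem 1.

*Proof.* Build the frame and make the following links available:

- from $z_0$ to the entry anchors, between anchors along the station digraph, and from the exit anchors to $z_0$;
- a directed *ring* through the elements of each station, which is a loop if there are no cells;
- at each cell with label $c$, a probe attached to $x_{z_c}$;
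- $q\to q$ for each element $q$ outside the layout.

In a permutation, the cycle through $z_0$ follows a route. The cells on this route must use their probes, since their anchors are taken. Every other anchor must use its ring, since the station digraph is acyclic. Permutations thus correspond to routes.

If the route carries label $c$, a selected probe gives a) at $z_c$. Suppose it does not. Assign heights as follows:

- $-1$ to early stations and $M+1$ to late stations;
- $0$ to $z_0$ and to the anchors on the route;
- $j$ to $z_j$ and to the cells on the route with label $j$.

Selected links join elements of equal height. By L2, L3 and the ordering of the lists, heights do not decrease along $<$. Elements outside the layout have only links to themselves, so by transitivity a passage through them is a step along $<$.

Hence the height is constant on every closed walk. But $z_c$ is the only element of height $c$, and no selected link is attached to it. So a) fails at $z_c$. The claim now follows from L1. ∎

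### Finding room in an order

Let $K_0,K_1$ be disjoint nonempty subsets of $K\subseteq P$. They form a *parallel split* if no element of one is comparable with an element of the other. They form a *series split* if no element of $K_1$ is below an element of $K_0$. For nonempty $K$, define $r(K)$ recursively as the largest of

- $0$;
- $r(K_0)+r(K_1)-2$, over parallel splits;
- $1+\min\{r(K_0),r(K_1)\}$, over series splits.

The function $r$ is monotone under inclusion, and $r(K)\le|K|-1$ by induction.

**Lemma 2.** $r(P)\ge\frac12\log\lambda(P)-11w$.

*Proof.* Let $X$ be a uniformly random ideal, and put $\tau(q)=\Pr[q\notin X]\in(0,1)$. Let $\rho(q,q')$ be the probability that $X$ contains exactly one of $q,q'$. This is a metric, and
$$q<q'\quad\Longrightarrow\quad\rho(q,q')=\tau(q')-\tau(q)>0.\tag{1}$$

Partition $P$ into chains $C_1,\dots,C_w$. The events $\{q\in X\}$ are nested along a chain. Using extra randomness, we can therefore define variables $U_i$, each uniform on $[0,1)$, such that for $q\in C_i$,
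$$q\in X\iff\tau(q)\le U_i.$$

Below, $J$ ranges over the half-open dyadic subintervals of $[0,1)$. Let $P_J=\tau^{-1}(J)$, and let $\kappa(K)$ be the number of components of the comparability graph on $K$. Put
$$\Phi=\sum_J|J|\,\kappa(P_J).$$

Call $J$ *old* for $i$ if some $q\in C_i\cap P_J$ is within distance $4|J|$ of an element $\hat q\in C_1\cup\dots\cup C_{i-1}$. Call it *new* for $i$ if $C_i$ meets $P_J$ and $J$ is not old for $i$. Let $\eta(J)$ count the indices for which $J$ is new.

*Step 1: $\log\lambda\le12w+\sum_J|J|\eta(J)$.*

Fix $i$. There are finitely many old intervals, and the minimal ones are disjoint. Choose a witness $q$ in each minimal one, and call the resulting set $Q$. Then $\sum_{q\in Q}\rho(q,\hat q)\le4$.

Let $Y=|X\cap Q|$ and $\hat Y=|\{q\in Q:\hat q\in X\}|$. The earlier chains determine $\hat Y$, and $\mathbb E|Y-\hat Y|\le4$. Comparison with the distribution $2^{-|j|}/3$ on the integers gives the entropy bound $H(Y-\hat Y)\le4+\log3<6$.

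The points of $\tau(Q)$ cut $[0,1)$ into gaps. The value of $Y$ identifies the gap $G$ containing $U_i$, and given $Y$, the variable $U_i$ is uniform on $G$. Let $g$ be the power of two in $(|G|/2,|G|]$.

Given $Y$, encode $X\cap C_i$ as follows. Use two bits to name the dyadic interval of length $g$ containing $U_i$, for which there are at most three candidates. Then reveal binary digits of $U_i$ until the current interval misses $\tau(C_i)$. This is a prefix code that determines $X\cap C_i$.

One digit is spent for each old or new interval visited. New intervals contribute at most $\sum_{J\text{ new}}|J|$ in expectation. An old interval containing $U_i$ also contains a point of $\tau(Q)$, and hence an endpoint of $G$. There are at most two such intervals of each length, so they contribute at most $2(g+g/2+\cdots)/|G|\le4$. Therefore
$$H(X\cap C_i\mid X\cap C_1,\dots,X\cap C_{i-1})\le12+\sum_{J\text{ new for }i}|J|.$$
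Summing over $i$ completes the step.

*Step 2: $\sum_J|J|\eta(J)\le\Phi+4w$.*

Fix $t\in[0,1)$, and let $J_\ell\ni t$ have length $2^{-\ell}$. Let $d(i,j)$ be the probability that exactly one of $U_i\ge t$ and $U_j\ge t$ holds. For $q\in C_i$ and $q'\in C_j$,
$$|d(i,j)-\rho(q,q')|\le|\tau(q)-t|+|\tau(q')-t|.\tag{2}$$
In particular, if $J_\ell$ is new for distinct $i$ and $j$, then $d(i,j)>2|J_\ell|$.

Let $G_\ell$ be the graph on the chains meeting $P_{J_\ell}$, in which two chains are adjacent if they contain comparable elements of $P_{J_\ell}$. It has $\kappa(P_{J_\ell})$ components. These graphs decrease with $\ell$ and are eventually edgeless. We can therefore choose nested spanning forests $F_0\supseteq F_1\supseteq\cdots$.

For $e\in F_0$, put $\delta_e=2^{-\ell}$, where $\ell$ is the last index with $e\in F_\ell$. The three pairwise distances among three points of $J_\ell$ sum to at most $2|J_\ell|$. So (1) and (2) give $d(e)\le2\delta_e$.

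Suppose that a tree of $F_\ell$ contains $s\ge2$ indices for which $J_\ell$ is new. Walking around the tree gives $2s|J_\ell|\le2\sum_e d(e)\le4\sum_e\delta_e$, summed over its edges. Hence
$$\eta(J_\ell)\le\kappa(P_{J_\ell})+2^{\ell+1}\sum_{e\in F_\ell}\delta_e.$$
Sum over $\ell$. Each of the fewer than $w$ edges of $F_0$ contributes at most $4$. Integrating over $t$ completes the step.

*Step 3: $r(P)\ge\Phi/2-3w$.*

For $K\subseteq P_J$, put
$$\Phi(K,J)=\sum_{J'\subseteq J}\frac{|J'|}{|J|}\,\kappa(K\cap P_{J'}).$$
This is at least $2$ for nonempty $K$. Writing $w(K)$ for the width of $K$, we claim that
$$r(K)\ge\tfrac12\Phi(K,J)-3w(K)+2.$$
For a singleton both sides are zero. If $K$ is disconnected, partition it by a parallel split. Both $\Phi$ and the width add, so the claim follows by induction.

Otherwise, let $\Phi_0,\Phi_1$ be the values for the parts of $K$ in the two halves of $J$. Then $\Phi(K,J)=1+(\Phi_0+\Phi_1)/2$.

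If some $\Phi_b\ge\Phi(K,J)$, pass to that half. By (1), this can happen only finitely often before $K$ shrinks. If not, both values exceed $\Phi(K,J)-2\ge0$. The two parts are then nonempty, and form a series split by (1). The claim again follows by induction.

Steps 1 and 2 give $\Phi\ge\log\lambda-16w$, and Step 3 finishes the proof. ∎

### Proof of Theorem 1

**Wide orders.** Suppose that $w\ge5\nu$. Choose an antichain with one element for each variable and each clause, and build the frame. Give each variable element two probes, one for each literal, attached to the clauses containing that literal. Elements outside the antichain get the link $q\to q$. No other link is available.

A permutation chooses one literal for each variable. No path of the state digraph joins two components of the antichain. So a clause component satisfies a) exactly when a chosen probe is attached to it, as required.

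From now on let $w<5\nu$. By Lemma 2, $r(P)\ge10\nu+\log k$.

**Placing the clauses.** Start with $K=P$ and $Z=\emptyset$. While $|Z|\le4\nu$, take a split attaining $r(K)$.

- For a series split, replace $K$ by the part with fewer elements.
- For a parallel split, replace $K$ by the part with larger $r$, and add the other part to $Z$.

The quantity $r(K)+|Z|-\log|K|$ never decreases. Thus $r(K)\ge6\nu$ before each step, and a split exists. The last step is parallel and keeps at least half of $r(K)$.

We end with $r(K)\ge3\nu$ and $|Z|\ge M+1$, and no element of $Z$ is comparable with an element of $K$. Choose $z_0,\dots,z_M$ in $Z$, in an order compatible with $P$. All stations will lie in $K$, so L2 holds.

**Placing the stations.** We recurse on triples $(K,\alpha,V)$. Here $\alpha$ is a set of literals already made true, $V$ is a set of undecided variables, and
$$r(K)\ge2|\alpha|+3|V|.\tag{3}$$
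Initially $\alpha=\emptyset$ and $V$ contains all variables.

If $V=\emptyset$, make one station in $K$, serving as both entry and exit. Label its cells by the clauses that $\alpha$ satisfies. It needs at most $2|\alpha|+1\le|K|$ elements. Otherwise, take a split attaining $r(K)$.

- *Series split.* Choose $v\in V$, and recurse on $(K_b,\alpha\cup\{v=b\},V\setminus\{v\})$ for $b=0,1$. The right side of (3) drops by one, so (3) is preserved. Take the disjoint union of the two station digraphs, keeping all entries and exits.
- *Parallel split.* Regard literals as items of size two and variables as items of size three. Give items to $K_0$ until none remains or the next would bring the total above $r(K_0)$. The remaining items have total size at most $r(K)-(r(K_0)-2)=r(K_1)$. Give them to $K_1$, and recurse on both parts. Join every exit of the first digraph to every entry of the second. Keep the entries of the first and the exits of the second.

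By induction, routes correspond to assignments of $V$, and a route carries exactly the clauses satisfied by $\alpha$ or by its assignment. This gives L1.

For L3, consider each series split that a route visits. Mark the unvisited side early if it is $K_0$, and late if it is $K_1$. If $q<q'$ lie in different stations, they were separated by a series split with $q\in K_0$ and $q'\in K_1$. If the route visits that split, then $q$ is early or $q'$ is late. If it does not, both have the same mark, and the same conclusion holds.

Lemma 1 now applies. The set $Z$ and the $O(k)$ splits used depend only on $P$ and $\nu$, so they can be built into the circuit. ∎

### Proof of Corollary 1

Choose a sequence of orders in $\mathcal C$ with $k\ge2$ and $\log\lambda/\log k\to\infty$. Put $\nu=\lfloor\log(\lambda/k^2)/130\rfloor$. Then $k=2^{o(\nu)}$ and $\lambda=2^{(130+o(1))\nu}$.

Compose Theorem 1 with the assumed algorithm. Randomness can be removed by amplifying the success probability and fixing the random bits. We obtain circuits of size $2^{O(\gamma\nu)+o(\nu)}$ for sparse satisfiability, for infinitely many $\nu$. For small enough $\gamma$, independent of $\mathcal C$, this contradicts the hypothesis. ∎

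### Proof of Theorem 2

Let $\varphi$ have $\nu$ variables and $M=\nu^{O(1)}$ clauses. Split the variables into $d=w-1$ groups, each with at most $D=2^{\lceil\nu/d\rceil}$ assignments.

**Stages.** For each clause $c$ and group $i$, in lexicographic order, create a *stage* $v_{c,i}$ followed by a stage $s_{c,i}$. A value of $v_{c,i}$ is a pair $(a,b)$, where $a$ assigns group $i$ and $b$ is a bit, with $b=0$ if $i=1$. A value of $s_{c,i}$ is a bit, which must be $1$ if $i=d$.

There are $w$ *tracks*. Track $0$ passes through all stages, and track $i\ge1$ passes through $v_{1,i},\dots,v_{M,i}$. Consecutive stages on a track are constrained as follows:

- on track $i\ge1$, the assignment $a$ stays the same;
- $s_{c,i}=1$ if and only if the value $(a,b)$ of $v_{c,i}$ has $b=1$ or $a$ satisfying clause $c$;
- for $i<d$, the bit of $v_{c,i+1}$ equals $s_{c,i}$.

These constraints have a solution exactly when $\varphi$ is satisfiable.

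**The plant.** Call the pairs (stage, value) *columns*, and number them $1,2,\dots$ in the order of the stages. Each track has one state for each column of its stages. These states form a directed path in increasing order, with self-loops. A column contains at most two states. Give each state in column $j$ the weight $3^j$.

A *tile* is specified by a stage, a value, and an allowed value of the next stage on each track through that stage. On each such track, the tile runs from the column of its own value up to, but excluding, the column of the next value. If the track has no next stage, it runs to the end.

We also include *opening tiles*, the nonempty prefixes of a track that stop just before a column of its first stage. Note that all segments of a tile start in the same column.

A solution of the constraints gives a partition of the states into tiles. Conversely, reading a partition along a track gives exactly one tile for each of its stages, with allowed consecutive values. A tile of $v_{c,i}$ occupies both tracks through that stage, so the two readings agree. Hence a partition exists exactly when $\varphi$ is satisfiable.

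Give each tile its own input, acting on the first states of its segments, and its own output, sensing their last states. The link between them costs the weight of the tile. No other link is available. Let $\Omega$ be the total weight of all states. A partition into tiles is a feasible design of cost $\Omega$.

**Every other feasible design costs more.** Let $j$ be the last column containing a state that is not covered exactly once by the selected tiles. Suppose that some state $z$ in column $j$ is uncovered. Let $R$ be the union of the selected tiles that start after column $j$.

No selected link senses $z$. Its successor on the track, if any, must start a tile, and so lies in $R$.

Each state of $R$ is covered exactly once. Its successor therefore lies in the same tile or starts a later one. A selected link that senses it belongs to its own tile, and leads back into that tile. So no walk from $R$ reaches a state outside $R$, and a) fails at $z$.

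Hence column $j$ has no uncovered state, and one of its states is covered at least twice. The cost is then at least $\Omega+3^j-2\sum_{i<j}3^i>\Omega$.

**Size.** Each stage has $O(D)$ columns and tiles, so $N=O(dMD)$. The costs have $O(N)$ bits, and the instance can be written in time $D^2\nu^{O(1)}$. The assumed algorithm would decide $\varphi$ in time
$$\left(2^{2\nu/d}+2^{(1-\varepsilon/d)\nu}\right)\nu^{O(1)}.$$
Since $d\ge3$, this contradicts SETH. ∎

### Proof of Theorem 3

Only a) has to be enforced. Contract each component of the state digraph, deleting loops, and include all devices and available links. Replace every vertex $v$ by an arc $v^-\to v^+$ that carries its cost, which is zero for a component. Call the resulting digraph $G$. We seek a cheapest arc set, containing all plant arcs, in which every component lies on a cycle.

**A recurrence.** Partition $P$ into chains $q_{i,1}<\dots<q_{i,k_i}$, $1\le i\le w$. Let $s\le t$ be integer vectors between $0$ and $(k_1,\dots,k_w)$. For each $i$ with $s_i<t_i$, call $q^+_{i,t_i}$ a source and $q^-_{i,s_i+1}$ a sink. Let $\theta(s,t)$ be the least cost of an arc set that joins the sources to the sinks by paths, according to some bijection.

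We claim that the optimum is the least sum of $\theta$ along an increasing sequence of vectors from $0$ to $(k_1,\dots,k_w)$.

In one direction, the free paths along the chains, from each sink to its source, complete the paths of a step to closed walks. These walks contain all components passed in that step.

In the other direction, take an optimal arc set, and order topologically its strong components that contain states. The prefixes are ideals, so they give an increasing sequence of vectors. Each step can be served by the arcs inside its own strong component, and these arc sets are disjoint. This proves the claim.

It therefore suffices to apply, at most $n$ times, the update
$$D'(t)=\min_{s\le t}\,[D(s)+\theta(s,t)],\tag{4}$$
starting with $D(0)=0$ and $D=\infty$ elsewhere.

**Forests.** An inclusion-minimal optimal set for $\theta(s,t)$ carries an integral flow with unit supplies and demands that is positive on every arc. It has no undirected cycle, since pushing flow around one would empty an arc. So it is a forest whose leaves are sources or sinks.

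Suppress the vertices of degree two that are neither sources nor sinks. This leaves an oriented forest on at most $4w$ vertices, with labelled sources and sinks joined by paths according to a bijection. Call such a forest a *shape*. There are $w^{O(w)}$ shapes.

It follows that $\theta(s,t)$ is the minimum, over shapes and placements of their unlabelled vertices in $G$, of the sum of the shortest-path distances along the arcs of the shape.

**Rectangles.** Cover the pairs $s_i\le t_i$ by rectangles $I\times I'$ of two kinds. The first kind is $\{a\}\times\{a\}$. In the second, $I$ and $I'$ are the left and right halves of a dyadic integer interval, truncated to $\{0,\dots,k_i\}$, with $I'$ nonempty. Then $|I'|\le|I|$ and $\sum|I|=O(n\log n)$.

Fix one rectangle $I_i\times I'_i$ for each chain, and a shape. The condition $s\le t$ is now automatic. We process the vertices of the shape one at a time. We keep a table of the least value of $D(s)$ plus the distances along arcs between processed vertices. The table is indexed by the positions of

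- the unprocessed sinks,
- the processed sources, and
- the processed vertices that have an unprocessed neighbor.

Give source $i$ the weight $\log|I_i|$, sink $i$ the weight $-\log|I_i|$, and other vertices weight zero. The total weight is zero. If the processed set has weight $\omega$ and contains $b$ vertices of the third kind, the table has at most
$$2^{\omega}(2N)^b\prod_i|I_i|\tag{5}$$
entries. Each step takes $N^{O(1)}$ operations per entry.

**A good order.** Consider a forest with $h$ vertices, vertex weights at most $B\ge0$, and total weight $T$. Put $\ell=1+\lfloor\log h\rfloor$. We claim that it has an order in which every prefix satisfies $b\le\ell$ and $\omega\le\max(0,T)+B\ell$.

First process a vertex whose removal leaves components of size at most $h/2$, and let $\omega_0$ be its weight. Then process these components recursively, in increasing order of total weight. The bound on $b$ follows by induction.

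The partial sums of the component weights form a convex sequence, so they are at most $\max(0,T-\omega_0)$. By induction, every nonempty prefix has weight at most
$$\omega_0+\max(0,T-\omega_0)+B(\ell-1)\le\max(0,T)+B\ell.$$

With this order, (5) is at most $N^{O(\log w)}\prod_i|I_i|$. Summing over rectangles and shapes, the update (4) costs
$$w^{O(w)}(n\log n)^wN^{O(\log w)}\le f(w)N^{w+O(\log w)}$$
operations. Backtracking recovers a design. ∎

### Proof of Proposition 1

Discard devices attached to no state. Form $P'$ by replacing each $q\in P$ with a chain $q^-<q^+$. It has at most $2^w\lambda\le\lambda^2$ ideals, which can be listed by adding one element at a time. We regard ideals of $P$ as ideals of $P'$.

For an ideal $R$ of $P'$, let $\hat R$ consist of

- the states of the components $q$ with $q^-\in R$,
- the inputs acting on at least one such state, and
- the outputs sensing only components $q$ with $q^+\in R$.

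No plant edge enters $\hat R$.

Fix ideals $S\subsetneq T$ of $P$, and a set $F$ of links inside the *block* $\hat T\setminus\hat S$. Let $\Gamma_F$ be the digraph of the order on $T\setminus S\subseteq P'$, with an added arc $q^+\to q'^-$ whenever a link of $F$ senses $q$ and acts on $q'$. The ideals $R$ between $S$ and $T$ for which no link of $F$ enters $\hat R$ correspond to the ideals of the condensation of $\Gamma_F$.

Let $\mu_F$ be the sum of $(-1)^j$ over all chains $S=R_0\subsetneq\dots\subsetneq R_j=T$ of such ideals. By Hall's theorem, $\mu_F$ is the Möbius function of this lattice of ideals. It is nonzero exactly when the condensation is an antichain [13, Sections 3.8–3.9].

Let $L_F$ be the adjacency matrix of the block. It has independent indeterminates $a_e$ on the plant edges and on $F$, and ones on the diagonal entries of the devices. Then $\det L_F\ne0$ exactly when b) holds in the block. Call $F$ *admissible* if $\mu_F\det L_F\ne0$.

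If $F$ is admissible, each $q^+$ reaches $q^-$ in $\Gamma_F$, so a) holds in the block. Admissible sets along a chain of ideals from $\emptyset$ to $P$ lie in disjoint blocks, and therefore combine into a feasible design.

Conversely, order topologically those strong components of a feasible closed loop that contain states. They define such a chain. Each lies in its own block, and its links are admissible because $\Gamma_F$ is strongly connected. So the optimum is a shortest path through the ideals of $P$, once the cheapest admissible set is known for every block.

To find its cost, introduce variables $t_e$. Let $\tilde L$ be the matrix above with the entry $a_et_e/(1+t_e)$ on every available link. Put $g(S)=1$ and, for ideals $R$ of $P'$ with $S\subsetneq R\subseteq T$,
$$g(R)=-\sum_{S\subseteq R'\subsetneq R}g(R')\,\det\tilde L[\hat R\setminus\hat R']\prod_e(1+t_e).$$
The product runs over the available links from $\hat R\setminus\hat S$ to $\hat R\setminus\hat R'$.

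For each chain counted by $\mu_F$, the matrix $L_F$ is block triangular. Expanding the recurrence and using multilinearity therefore gives
$$g(T)=\sum_F\mu_F\det L_F\prod_{e\in F}t_e.$$

Substitute $t_e=\xi_e\zeta^{\mathrm{cost}(e)}$. Distinct sets $F$ give distinct monomials in $\xi$, so the lowest power of $\zeta$ is the least admissible cost. Choose random positive integers for $a$ and $\xi$, and interpolate in $\zeta$ at positive integers. By the Schwartz–Zippel lemma [14], integers of polynomial length make all the answers correct with high probability. An optimal design is recovered by trying to delete links one at a time. ∎
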